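\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sq}{\qquad $\square$}

\title{A Short Proof of the Mean-Variance Lower Bound for Kullback-Leibler
Divergence Based on Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Nishiyama's lower bound for the
Kullback-Leibler divergence (KL-divergence) in terms of the means and variances
of a function, including its equality condition. An affine change makes the
second moment of the function equal to one under both distributions. The bound
then follows from one application of Jensen's inequality and from an inequality
in one real variable, which is proved by counting the roots of a cubic. The
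argument uses no path of distributions and no auxiliary divergence, and there is
no integral to evaluate. We also recover the tightness of the bound and work out
two examples.
\end{abstract}

\section{Introduction}
The KL-divergence between two distributions is often hard to compute, whereas
the mean and the variance of a function of interest (FoI) are easy to estimate.
It is therefore useful to know how large these moments force the divergence to
be. For the $\chi^2$-divergence, the answer is the Hammersley-Chapman-Robbins
bound (HCRB) \cite{chapman,hammersley}. For the KL-divergence, it was found by
Nishiyama \cite{nishiyama19}. Nishiyama and Sason \cite{ns20} then expressed this
bound as a binary divergence and showed that it is tight.

The earlier proofs known to us share one plan. They write $\KL(P\|Q)$ as an
integral of $\chi^2$-divergences or Fisher informations along the mixtures
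$(1-t)P+tQ$, compute the variance of the FoI under each mixture, apply the HCRB
or the Cram\'er-Rao bound for every $t$, and evaluate the resulting integral.
The last step is done with an antiderivative in \cite{nishiyama19}. In the
shortest versions \cite{nishiyama21,salazar}, one instead solves for a two-point
pair with the prescribed moments and checks that it attains the HCRB for every
$t$. For vector-valued features, Bach \cite{bach22} describes the best moment
bound by a dual problem over pairs of quadratic functions. He obtains explicit
bounds from operator convexity \cite{bach22} and from integrals of weighted
$\chi^2$-divergences \cite{bach26}.

Here we prove the theorem of \cite{nishiyama19} directly from Jensen's inequality
and Rolle's theorem. After the FoI is normalized, an optimal pair of quadratic
functions can be written down and checked in a few lines, and the bound appears
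at once in its closed form.

The general ideas involved are not new. The Jensen step is the easy half of the
Donsker-Varadhan formula \cite{dv}, our two quadratics form a dual pair in the
sense of \cite{bach22}, and touching a function by a polynomial at the extremal
points is the Chebyshev-Markov method for moment problems \cite{karlin}. For a
FoI with values in $[-1,1]$, the binary lower bound is a known form of data
processing \cite[Corollary 2]{gms}. What this paper adds is the explicit
inequality of Lemma~\ref{lem}, and the observation that a normalization reduces
the whole theorem to it.

\section{Short proof of the bound for the KL-divergence}
\subsection{Main results}
Let $P$ and $Q$ be probability distributions with a common support $\omega$, that
is, with densities $p,q>0$ on $\omega$ with respect to a measure $\lambda$.
Identities between functions on $\omega$ are understood $\lambda$-almost
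everywhere. We write $E_P[\cdot]$ and $E_Q[\cdot]$ for expectations, and
\[
\KL(P\|Q):=E_P\Bigl[\log\frac pq\Bigr].
\]
The means of a FoI $f:\omega\to\mathbb{R}$ under $P$ and $Q$ are denoted by
$E_P,E_Q$, and its variances by $V_P,V_Q$.

\begin{theorem}[Nishiyama \cite{nishiyama19}]
\label{thm}
Suppose that $E_P,E_Q,V_P,V_Q$ are finite and $V_P,V_Q>0$. Put
$A:=(E_Q-E_P)^2+V_P+V_Q$ and $D:=\sqrt{A^2-4V_PV_Q}$. Then
\begin{align}
\label{bound}
\KL(P\|Q)\geq B:=\frac{A-2V_P}{D}\tanh^{-1}\frac DA+\frac12\log\frac{V_P}{V_Q}.
\end{align}
A necessary and sufficient condition for equality is that, for some function
$C(t)$,
\begin{align}
\label{cond}
\frac{q-p}{p+t(q-p)}=\bigl(f-E_P-t(E_Q-E_P)\bigr)C(t)
\quad\text{on $\omega$, for all $t\in[0,1]$.}
\end{align}
\end{theorem}

Note that $0\le D<A$. We have $D=0$ only when $E_P=E_Q$ and $V_P=V_Q$, and then
$B$ is given its limiting value $0$.

The idea is to treat $f$ as if it took only the values $\pm1$. At $y=\pm1$ we
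have $e^{\theta y}=\cosh\theta+y\sinh\theta$. The following lemma turns this
identity into an inequality on the whole line by inserting two multiples of
$y^2-1$, whose coefficients are chosen so that the two sides are tangent at
$\pm1$. When $f$ has second moment one under both $P$ and $Q$, the inserted terms
have expectation zero.

\begin{lemma}
\label{lem}
For $\theta>0$, let $\kappa:=\frac12(\theta\coth\theta-1)$,
$\mu:=\frac12(\cosh\theta-\theta/\sinh\theta)$, and
\[
\varphi(y):=\theta y-\kappa(y^2-1),\qquad
\psi(y):=\cosh\theta+y\sinh\theta+\mu(y^2-1).
\]
Then $e^{\varphi(y)}\le\psi(y)$ for all $y\in\mathbb{R}$, with equality exactly
at $y=\pm1$.
\end{lemma}
\noindent\textbf{Proof}.
We have $\kappa,\mu>0$, because $\tanh\theta<\theta<\sinh\theta$. Put
$h:=\psi e^{-\varphi}$. Then $h(\pm1)=1$, and $e^{\varphi}h'=\psi'-\psi\varphi'$
is a cubic with leading coefficient $2\kappa\mu>0$. This cubic vanishes at
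$\pm1$, since
\[
\psi(\pm1)=e^{\pm\theta},\qquad
\varphi'(\pm1)=\pm\Bigl(1-\frac{\theta e^{\mp\theta}}{\sinh\theta}\Bigr),\qquad
\psi'(\pm1)=\pm\Bigl(e^{\pm\theta}-\frac{\theta}{\sinh\theta}\Bigr).
\]
By Rolle's theorem, its third root lies in $(-1,1)$. The signs of $h'$ from left
to right are therefore $-,+,-,+$, so $h(y)>1$ for all $y\neq\pm1$. \sq

\medskip
\noindent\textbf{Proof of Theorem \ref{thm}}.
We assume $E_P\ne E_Q$ until the last step.

\emph{1) Normalization.}
Replacing $f$ by $uf+v$ with $u\ne0$ multiplies $A,D,V_P,V_Q$ by $u^2$. It
changes neither $B$ nor the solvability of \eqref{cond}. Since
$E_P[(f+v)^2]-E_Q[(f+v)^2]$ is a nonconstant affine function of $v$, some shift
makes the two second moments equal. After scaling, we may thus assume
\[
E_P[f^2]=E_Q[f^2]=1,\qquad a:=E_P>b:=E_Q .
\]
Then $V_P=1-a^2$, $V_Q=1-b^2$, $A=2(1-ab)$ and $D=2(a-b)$. With
$\theta:=\tanh^{-1}(D/A)>0$, this gives
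\begin{align}
\label{terms}
\frac{A-2V_P}{D}=a,\qquad
\cosh\theta+b\sinh\theta=\frac{A+bD}{\sqrt{A^2-D^2}}
=\frac{2V_Q}{2\sqrt{V_PV_Q}}=\sqrt{\frac{V_Q}{V_P}}.
\end{align}

\emph{2) The inequality.}
By Jensen's inequality and Lemma \ref{lem},
\begin{align}
\label{chain}
a\theta-\KL(P\|Q)=E_P\Bigl[\log\frac{q\,e^{\varphi(f)}}{p}\Bigr]
\le\log E_Q\bigl[e^{\varphi(f)}\bigr]
\le\log E_Q[\psi(f)]=\log(\cosh\theta+b\sinh\theta),
\end{align}
where the left side may be $-\infty$. By \eqref{terms}, this is \eqref{bound}.

\emph{3) The equality condition.}
By Lemma \ref{lem} and the strict concavity of the logarithm, equality holds
throughout \eqref{chain} if and only if $f^2=1$ and $p/q$ is proportional to
$e^{\theta f}$. Hence equality implies that
\begin{align}
\label{star}
f^2=1\quad\text{and}\quad p/q\text{ is a function of }f .
\end{align}
Condition \eqref{cond} also implies \eqref{star}. Indeed, at $t=0$ and $t=1$ it
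reads
\[
q/p=1+C(0)(f-a),\qquad p/q=1-C(1)(f-b),
\]
where $C(0)C(1)\neq0$ because $P\ne Q$. Multiplying these gives $f^2=c_1f+c_0$
for some constants $c_0,c_1$. Taking expectations gives $c_1a+c_0=c_1b+c_0=1$, so
$c_1=0$ and $c_0=1$.

Conversely, assume \eqref{star}. Then $P(f=\pm1)=(1\pm a)/2$ and
$Q(f=\pm1)=(1\pm b)/2$, so $p/q=(1+af)/(1+bf)$. The values of $p/q$ at $f=1$ and
$f=-1$ have the ratio
\[
\frac{(1+a)(1-b)}{(1-a)(1+b)}=\frac{A+D}{A-D}=e^{2\theta}.
\]
Thus $p/q$ is proportional to $e^{\theta f}$, and equality holds. Condition
\eqref{cond} holds as well, since with $m_t:=a+t(b-a)\in(-1,1)$,
\[
\frac{q-p}{p+t(q-p)}=\frac{(b-a)f}{1+m_tf}=(f-m_t)\,\frac{b-a}{1-m_t^2}.
\]

\emph{4) Equal means.}
If $E_P=E_Q$, then $D=|V_Q-V_P|$ and
$B=\tanh^{-1}\frac{V_Q-V_P}{V_Q+V_P}+\frac12\log\frac{V_P}{V_Q}=0$. By Jensen's
inequality, $\KL(P\|Q)\ge0$, with equality exactly when $p=q$. If $p=q$, then
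\eqref{cond} holds with $C=0$. Conversely, \eqref{cond} gives
$q-p=C(0)(f-E_P)p$. Integrating this against $f-E_P$ yields $0=C(0)V_P$, so
$p=q$. \sq

\medskip
The same normalization gives the binary form of the bound and its tightness, both
due to Nishiyama and Sason \cite[Theorem 2]{ns20}.

\begin{proposition}
Let $E_P\neq E_Q$, and let $a,b$ be the normalized means of step 1. Then
\[
B=\frac{1+a}{2}\log\frac{1+a}{1+b}+\frac{1-a}{2}\log\frac{1-a}{1-b},
\]
and $B$ is attained by a pair of distributions on two points of $\mathbb{R}$ with
the given means and variances.
\end{proposition}
\noindent\textbf{Proof}.
The distributions on $\{-1,1\}$ with means $a$ and $b$ have second moment one and
satisfy \eqref{star} for $f(x)=x$. Their KL-divergence is therefore $B$. Undoing
the affine map of step 1 restores the given means and variances and preserves the
divergence. \sq

\subsection{Another proof of Lemma \ref{lem}}
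This subsection is not needed for Theorem \ref{thm}. It checks the lemma in a
second way, by showing that the derivative of $h$ with respect to $\theta$ is a
positive multiple of a square.

Fix $y$, and let a dot denote $\partial/\partial\theta$. Put $c:=\cosh\theta$,
$s:=\sinh\theta$, $\ell:=c+ys$ and $w:=\mu(y^2-1)$, so that $\psi=\ell+w$. From
$s\dot\kappa=\mu$ and $s\dot\mu=s^2-c\mu$ we get $s\dot\varphi=\ell-w-c$ and
$s\dot\psi=\ell^2-c\psi$. Hence
\[
s\,e^{\varphi}\,\dot h=s(\dot\psi-\psi\dot\varphi)=\ell^2-(\ell+w)(\ell-w)=w^2 .
\]
Since $h\to1$ as $\theta\downarrow0$, and $w=0$ exactly when $y=\pm1$, the lemma
follows.

The lemma has two known relatives. Without the multiples of $y^2-1$, it is the
chord bound $e^{\theta y}\le\cosh\theta+y\sinh\theta$ used by Hoeffding
\cite{hoeffding}, which holds only for $|y|\le1$. With $y=z/\theta$ and
$\theta\downarrow0$, it becomes the inequality $e^{z-z^2/6}\le1+z+z^2/3$ of
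Delyon \cite{delyon}.

\section{Examples}
We carry out the normalization in two of the examples of \cite{nishiyama19}. By
\eqref{terms}, the bound is $B=a\theta+\frac12\log(V_P/V_Q)$.

\subsection{Four-point distribution}
Let $P(x)=1/4$ and $Q(x)=x/10$ on $\omega=\{1,2,3,4\}$, and take $x$ as the FoI.
Its normalized form is $f(x)=(5-2x)/\sqrt5$, for which $a=0$ and $b=-1/\sqrt5$.
Hence $B=\frac12\log\frac54=0.11157\ldots$, in agreement with the numerical value
in \cite{nishiyama19}.

\subsection{Normal distribution}
Let $P$ and $Q$ be normal with variance one and with means $0$ and $\beta>0$, so
that $\KL(P\|Q)=\beta^2/2$. The normalized form of the FoI $x$ is
$f(x)=(\beta-2x)/\sqrt{\beta^2+4}$. Here $a=-b=\beta/\sqrt{\beta^2+4}$ and
$\theta=2\tanh^{-1}a$, so $B=2a\tanh^{-1}a$. The inequality is strict because
$f^2\neq1$, and $B/\KL(P\|Q)\to1$ as $\beta\to0$.

\section{Conclusion}
The lower bound of \cite{nishiyama19} and its equality condition follow from an
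affine normalization, Lemma \ref{lem} and the single chain \eqref{chain}. The
proof also explains each part of the formula. The factor $(A-2V_P)/D$ is the mean
under $P$ of the normalized FoI. The number $\tanh^{-1}(D/A)$ is the parameter of
the exponential tilt that takes the extremal $Q$ to the extremal $P$, and
$\sqrt{V_Q/V_P}$ is the normalizing constant of that tilt.

\begin{thebibliography}{99}

\bibitem{bach22}
Francis Bach.
\newblock Sum-of-squares relaxations for information theory and variational
inference.
\newblock {\em arXiv:2206.13285}, 2022.

\bibitem{bach26}
Francis Bach.
\newblock A spectral framework for closed-form relative density estimation.
\newblock {\em arXiv:2605.10668}, 2026.

\bibitem{chapman}
Douglas G. Chapman and Herbert Robbins.
\newblock Minimum variance estimation without regularity assumptions.
\newblock {\em The Annals of Mathematical Statistics}, 22(4):581--586, 1951.

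\bibitem{delyon}
Bernard Delyon.
\newblock Exponential inequalities for sums of weakly dependent variables.
\newblock {\em Electronic Journal of Probability}, 14:752--779, 2009.

\bibitem{dv}
Monroe D. Donsker and S. R. S. Varadhan.
\newblock Asymptotic evaluation of certain Markov process expectations for large
time, I.
\newblock {\em Communications on Pure and Applied Mathematics}, 28(1):1--47, 1975.

\bibitem{gms}
S\'ebastien Gerchinovitz, Pierre M\'enard, and Gilles Stoltz.
\newblock Fano's inequality for random variables.
\newblock {\em arXiv:1702.05985}, 2017.

\bibitem{hammersley}
John M. Hammersley.
\newblock On estimating restricted parameters.
\newblock {\em Journal of the Royal Statistical Society, Series B},
12(2):192--240, 1950.

\bibitem{hoeffding}
Wassily Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em Journal of the American Statistical Association}, 58(301):13--30,
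1963.

\bibitem{karlin}
Samuel Karlin and William J. Studden.
\newblock {\em Tchebycheff Systems: With Applications in Analysis and Statistics}.
\newblock Interscience, 1966.

\bibitem{nishiyama19}
Tomohiro Nishiyama.
\newblock A new lower bound for Kullback-Leibler divergence based on
Hammersley-Chapman-Robbins bound.
\newblock {\em arXiv:1907.00288}, 2019.

\bibitem{nishiyama21}
Tomohiro Nishiyama.
\newblock Tight lower bounds for $\alpha$-divergences under moment constraints and
relations between different $\alpha$.
\newblock {\em arXiv:2105.12972}, 2021.

\bibitem{ns20}
Tomohiro Nishiyama and Igal Sason.
\newblock On relations between the relative entropy and $\chi^2$-divergence,
generalizations and applications.
\newblock {\em Entropy}, 22(5):563, 2020.

\bibitem{salazar}
Domingos S. P. Salazar.
\newblock Universal thermodynamic uncertainty relation for quantum
$f$-divergences.
\newblock {\em arXiv:2511.10817}, 2025.

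\end{thebibliography}
\end{document}
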